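\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\rl}{\mathbb{R}}
\newcommand{\bip}{\mathbf{BIP}}
\newcommand{\hier}{\mathbf{Part}_{bij}^{\overline{O}}}
\newcommand{\flatten}{\mathit{Flatten}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof that Flattening Multiparameter Hierarchical Clusterings is Functorial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof that Flattening is Functorial}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Shiebler's theorem that flattening is a functor from multiparameter hierarchical partitions to binary integer programs. We express the disjointness of clusters through their Gram matrix, and functoriality then follows from the uniqueness of the shortest solution to a linear system. This also repairs the original proof, whose constraint matrices do not extend to any functor. Next, we show that the accompanying consistency claim for Bayesian updating needs different hypotheses, and we prove a corrected version.
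\end{abstract}

\section{Introduction}
A hierarchical clustering algorithm returns one partition of a dataset for each value of its hyperparameters. To \textbf{flatten} this output is to select a single family of disjoint clusters from it, favoring those that appear for many hyperparameter values.

With one hyperparameter the clusters form a tree, and the best selection can be found by dynamic programming \cite{campello,mcinnes}. With several hyperparameters two clusters may overlap without being nested. Rolle and Scoccola \cite{rolle} recover a tree by restricting to a curve of hyperparameters. Shiebler \cite{shiebler} keeps the whole hyperparameter space and writes the selection as a binary integer program. His main theorem \cite[Proposition~1]{shiebler}, in the tradition of Carlsson and M\'emoli \cite{carlsson}, says that such a program can be chosen functorially.

The only earlier proof we know of is the original one. It defines four families of matrices and checks four identities entry by entry, and it relies on a false inequality between numbers of clusters. In this paper we keep its variables, objective and feasible set, but we write the constraints so that a single linear equation transports all of them. Our contributions are:
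\begin{itemize}
\item We prove the functoriality theorem in full, using only elementary linear algebra (Proposition~\ref{main}).
\item We show that the original constraint matrices have to be replaced (Section~\ref{comparison}).
\item We give counterexamples to the consistency claim \cite[Proposition~2]{shiebler} and prove a corrected statement (Section~\ref{labels}). The main proof does not depend on this part.
\end{itemize}

The tools are classical. Each of our constraints is a sum of set packing constraints, that is, a surrogate constraint in the sense of Glover \cite{glover}. Formulations with one constraint per variable are known for the stable set problem as nodal formulations \cite{letchford}. Shortest solutions of matrix equations are those given by the pseudoinverse \cite{penrose}. Treating isomorphisms separately from other morphisms is standard for categories whose endomorphisms are all invertible \cite{lueck}.

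\section{Flattening Hierarchical Partitions}
We first recall the two categories of \cite{shiebler} in explicit form. Throughout, $O$ is a partial order, and the sets being partitioned are datasets and hence finite.

\begin{definition}
An object $F$ of $\hier$ consists of a finite set $X$ and a partition $F(a)$ of $X$ for each $a\in O$, such that $F(a)$ refines $F(a')$ when $a\le a'$. If $G$ is an object with underlying set $Y$, a morphism $f:F\to G$ is a bijection $f:X\to Y$ that, for every $a$, sends each block of $F(a)$ into a block of $G(a)$.
\end{definition}

\begin{definition}
The \textbf{partition collection} of $F$ is $S_F=\bigcup_{a\in O}F(a)$, and its elements are \textbf{clusters}. A family $\cP\subseteq S_F$ is \textbf{non-overlapping} if its members are pairwise disjoint.
\end{definition}
We fix an enumeration of each $S_F$ and index vectors and matrices by clusters. A binary vector $v$ then specifies the family $\{s\mid v_s=1\}$.

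\begin{definition}
An object of $\bip$ is a tuple $(n,m,c,A,B,u)$ with $c\in\rl^m$, $u\in\rl^n$, $A\in\rl^{n\times m}$ and $B\in\{0,1\}^{n\times m}$. It stands for the problem of maximizing $c^Tv$ over $v\in\{0,1\}^m$ subject to $Av+Bv\le u$. A morphism from it to $(n',m',c',A',B',u')$ is a tuple of matrices $(P_c,P_u,P_A,P_{A^*},P_B,P_{B^*})$, the first four real and the last two Boolean, such that
\[
P_c\,c'=c,\qquad P_u\,u=u',\qquad P_AAP_{A^*}=A',\qquad P_BBP_{B^*}=B'.
\]
Morphisms compose by multiplying corresponding matrices. Products of Boolean matrices are logical products.
\end{definition}

Given a probability measure $\mu$ over $O$, the \textbf{score} of a family $\cP\subseteq S_F$ is $\int_O|\cP\cap F(a)|\,d\mu$. As in \cite{shiebler}, this presupposes that the sets $\{a\mid s\in F(a)\}$ are measurable. The following is Shiebler's theorem, with the feasible set and the objective made part of the statement.

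\begin{proposition}\label{main}
For every probability measure $\mu$ over $O$ there is a functor $\flatten_\mu:\hier\to\bip$ sending each $F$ to a program $(|S_F|,|S_F|,c,A,B,u)$ whose feasible vectors specify exactly the non-overlapping families in $S_F$ and whose objective is the score. In particular, every optimal solution specifies a non-overlapping family of maximum score.
\end{proposition}

\begin{proof}
\emph{Objects.} Let $M_F$ be the $X\times S_F$ matrix whose column $s$ is the indicator vector of $s$, let $\one$ denote an all-ones vector, and set
\[
(c_F)_s=\mu\{a\mid s\in F(a)\},\qquad A_F=M_F^TM_F,\qquad B_F=0,\qquad u_F=M_F^T\one .
\]
If $v$ specifies $\cP$, then $c_F^Tv$ is the score of $\cP$, and the constraints read
\begin{equation}\label{row}
\sum_{t\in\cP}|s\cap t|\le|s|\qquad\text{for all }s\in S_F.
\end{equation}
These hold if $\cP$ is non-overlapping. Conversely, suppose they hold and $s\in\cP$. The term $t=s$ already contributes $|s|$, so no other member of $\cP$ meets $s$.

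\smallskip\noindent
\emph{Morphisms.} For $f:F\to G$, let $E_f$ be the $X\times Y$ permutation matrix with ones at the positions $(x,f(x))$. We will choose $S_F\times S_G$ matrices $Q_f,C_f,D_f$, the last one Boolean, such that
\begin{equation}\label{key}
M_FQ_f=E_fM_G,\qquad C_f\,c_G=c_F .
\end{equation}
Since $E_f^TE_f=I$ and $E_f^T\one=\one$, the first equation gives both $Q_f^TA_FQ_f=A_G$ and $Q_f^Tu_F=u_G$. As $B_F$ and $B_G$ are zero,
\[
\flatten_\mu(f)=(C_f,\;Q_f^T,\;Q_f^T,\;Q_f,\;D_f^T,\;D_f)
\]
is then a morphism in $\bip$.

If $f$ is an isomorphism, then $t\mapsto f^{-1}(t)$ maps $G(a)$ bijectively onto $F(a)$ for every $a$. We let $Q_f=C_f=D_f$ be the permutation matrix with ones at the positions $(f^{-1}(t),t)$, which satisfies \eqref{key}.

If $f$ is not an isomorphism, we take the unique solution of \eqref{key} for which
\begin{equation}\label{normal}
\operatorname{im}Q_f\perp\ker M_F,\qquad C_f\text{ has equal columns},\qquad D_f=0 .
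\end{equation}
To see that there is exactly one, note that for $t\in G(a)$ the set $f^{-1}(t)$ is a disjoint union of blocks of $F(a)$. Its indicator vector, which is column $t$ of $E_fM_G$, therefore lies in $\operatorname{im}M_F$, and so has exactly one preimage orthogonal to $\ker M_F$ (the shortest). This determines $Q_f$. Every column of $C_f$ must be $c_F/(\one^Tc_G)$. Here $\one^Tc_G=\int_O|G(a)|\,d\mu\ge1$, because $Y=\varnothing$ would make $f$ an isomorphism.

\smallskip\noindent
\emph{Functor laws.} Identities are sent to identity matrices. For $f:F\to G$ and $g:G\to K$ we must show that
\[
(Q_fQ_g,\;C_fC_g,\;D_fD_g)=(Q_{gf},\;C_{gf},\;D_{gf}).
\]
If $f$ and $g$ are both isomorphisms, this says that $f^{-1}(g^{-1}(t))=(gf)^{-1}(t)$. Otherwise $gf$ is not an isomorphism, since if it were, the morphisms $(gf)^{-1}g$ and $f(gf)^{-1}$ would invert the bijections $f$ and $g$. The products solve \eqref{key} for $gf$ because $E_fE_g=E_{gf}$. By uniqueness it remains to check that they satisfy \eqref{normal}.
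\begin{itemize}
\item If $f$ is not an isomorphism, then $\operatorname{im}Q_fQ_g\subseteq\operatorname{im}Q_f\perp\ker M_F$. If it is, then $\operatorname{im}Q_g\perp\ker M_G$, and by \eqref{key} the permutation matrix $Q_f$ carries $\ker M_G$ onto $\ker M_F$. So again $\operatorname{im}Q_fQ_g\perp\ker M_F$.
\item Either $C_g$ has equal columns, or $C_f$ does and $C_g$ is a permutation matrix. In both cases $C_fC_g$ has equal columns.
\item At least one of $D_f,D_g$ is zero, so $D_fD_g=0$.\qed
\end{itemize}
\end{proof}

\subsection{Comparison with the Original Construction}\label{comparison}
The proof in \cite{shiebler} uses the same $c$, but takes $A=(|S_F|-1)I$ and $u=|S_F|\one$, and lets $B$ record which clusters intersect. Its feasible vectors are also the non-overlapping families. The two programs therefore have the same optimal solutions, and the flattening algorithm of \cite{shiebler} is unaffected by our change.

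However, the original matrices do not extend to a functor. For example, take three points with pairwise distances $2,2,2$ and shrink one distance to $1$. Single linkage clustering turns this non-expansive bijection into a morphism $F\to G$. The clusters of $F$ are the three singletons and the whole set, and $G$ has the close pair as a fifth cluster. A morphism between the original programs would satisfy
\[
P_A\,(3I_4)\,P_{A^*}=4I_5,
\]
which is impossible because the left side has rank at most $4$. The faulty step in \cite{shiebler} is the assertion that $|S_G|\le|S_F|$ whenever $f$ is surjective. Coarsening can increase the number of clusters, but it cannot enlarge the span of their indicator vectors, and this is why the Gram matrix works. In the example both Gram matrices have rank $3$.

\subsection{Flattening with Labeled Data}\label{labels}
The second result of \cite{shiebler} concerns learning $\mu$. Let $O\subseteq\rl^{d_2}$ be a Borel set with prior $\mu_0$, and let $\lambda$ be the uniform distribution on $k$-element subsets of a compact region $R\subseteq\rl^{d_1}$. Let $H$ be an \textbf{$O$-clustering functor}: it assigns to each finite metric space $Y$ an object $H(Y)$ of $\hier$ on the same set, in such a way that non-expansive maps send blocks into blocks at every $a$. Draw $a_*\sim\mu_0$ and $X_1,X_2,\ldots\sim\lambda$ independently, and observe each $X_i$ with its label $\cP_i=H(X_i)(a_*)$.

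The posterior $\mu_n$ has $\mu_0$-density proportional to $\prod_{i\le n}\gamma_{X_i}(\cP_i\mid a)$, and two likelihoods are proposed. The \textbf{exact likelihood} $\gamma_Y(\cP\mid a)$ is $1$ if $\cP=H(Y)(a)$ and $0$ otherwise. The \textbf{Rand likelihood} is the number of pairs of points on which $\cP$ and $H(Y)(a)$ agree, normalized to sum to $1$ over all partitions $\cP$.

Proposition~2 of \cite{shiebler} assumes that $\mu_0$ is uniform and that, on $k$-element subsets of $R$, each map $a\mapsto H(Y)(a)$ is locally constant and no map $Y\mapsto H(Y)(a)$ is constant. It concludes that for every $k$-element $X\subset R$, almost surely $H(X)(a_*)$ is optimal for $\flatten_{\mu_n}(H(X))$ once $n$ is large.

This fails for both likelihoods. Take $O=\{0<1\}$, $R=[0,1]$ and $k=2$. Let $H(Y)(0)$ and $H(Y)(1)$ be the components of the graphs joining points at distance $<1/2$ and $\le1/2$ respectively. These almost surely agree on every $X_i$, so $\mu_n=\mu_0$. On $X=\{0,1/2\}$ the partition $H(X)(1)=\{X\}$ has score $1/2$, while the two singletons have score $1$. The conclusion is therefore false when $a_*=1$.

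The missing hypothesis is that the training distribution determines the clustering of $X$. The form below holds for every $X$ if distinct parameters give distinct laws of the observations, which is the property that the original proof uses. Local constancy is not needed.

\begin{proposition}\label{consistent}
Use the exact likelihood, and assume that $(Y,a)\mapsto H(Y)(a)$ is measurable. Let $X$ be a finite metric space such that
\begin{equation}\label{ident}
H(Y)(a)=H(Y)(a')\text{ for $\lambda$-almost all }Y\ \Longrightarrow\ H(X)(a)=H(X)(a').
\end{equation}
Then almost surely, for all large $n$, the partition $\cP_*=H(X)(a_*)$ is the unique optimal solution to $\flatten_{\mu_n}(H(X))$.
\end{proposition}
\begin{proof}
We follow Doob's martingale argument \cite{doob,miller}, using the standard device of a conditionally independent copy. Let $\Delta$ be the whole sequence of observations, and let $\eta_a$ be the law of $(Y,H(Y)(a))$ for $Y\sim\lambda$. Choose $a'$ so that $a_*$ and $a'$ are independent and identically distributed given $\Delta$.

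By the strong law of large numbers, the limiting frequencies of $\Delta$ on a countable generating algebra are almost surely given by $\eta_{a_*}$. They are also given by $\eta_{a'}$, since $(a',\Delta)$ and $(a_*,\Delta)$ have the same law. Thus $\eta_{a'}=\eta_{a_*}$ almost surely, which is the premise of \eqref{ident}, and so $H(X)(a')=\cP_*$ almost surely. It follows that the conditional law of $\cP_*$ given $\Delta$ is a point mass.

Now $\mu_n$ is the conditional law of $a_*$ given the first $n$ observations. By L\'evy's upward theorem, the conditional probability of an event given these observations converges almost surely to its conditional probability given $\Delta$. Applying this to the finitely many possible values of $\cP_*$ gives
\[
\epsilon_n=\mu_n\{a\mid H(X)(a)\ne\cP_*\}\longrightarrow0\qquad\text{almost surely.}
\]
Blocks of $\cP_*$ have weight at least $1-\epsilon_n$, and all other clusters have weight at most $\epsilon_n$. Any other non-overlapping family omits a block of $\cP_*$ and has at most $|X|$ members. Its score is therefore smaller as soon as $|X|\epsilon_n<1-\epsilon_n$.\qed
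\end{proof}

The Rand likelihood cannot be allowed here. In the example above, change $k$ to $8$ and put $H(Y)(1)=\{Y\}$. Suppose $a_*=0$. Each label has at most two blocks, and has exactly two with positive probability, so \eqref{ident} holds. A one-block label leaves the posterior unchanged. A two-block label joins $e$ of the $28$ pairs, where $12\le e\le21$. Of the $4140$ partitions of eight points, $877$ join a given pair, so the normalizing constant for a prediction that joins $e$ pairs is $Z(e)=877e+3263(28-e)$. The label multiplies the odds in favor of $a=1$ by $eZ(e)/(28Z(28))$, which exceeds $1$ because
\[
eZ(e)-28Z(28)=(28-e)(2386e-24556)>0 .
\]
Hence $\mu_n\{1\}\to1$ almost surely, and flattening eventually returns $\{X\}$ even when $H(X)(a_*)$ has two blocks.

\section{Discussion and Next Steps}
Morphisms in $\bip$ relate the coefficients of two programs, and they are not required to carry solutions to solutions. Our functor does retain some information of this kind. By \eqref{key}, the weighting $Q_fv$ covers each point $x$ exactly as many times as $v$ covers $f(x)$. However, $Q_fv$ may have fractional or negative entries. A natural next step is to look for a target category whose morphisms act on feasible solutions, and to determine for which maps of hierarchical partitions flattening remains functorial.

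\end{document}
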